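# A Short Proof of the Properties of the Boundary Distribution Kernel Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Li, and Zhang (2020) showed that their boundary distribution kernel estimator, built from a symmetric probability density on $[-1,1]$, rises monotonically from zero to one across a known compact support. They also obtained its bias and variance near the endpoints. We give a shorter proof of all four parts of their theorem. The endpoint values and monotonicity are read off from one formula that expresses the estimator through the ordinary kernel estimator. The bias and variance follow from one Taylor expansion, taken at the endpoint. The resulting expansions are uniform over the boundary region and require only that the density have a one-sided derivative at that endpoint.

*Keywords:* boundary distribution kernel, distribution function estimation, monotonicity, bias, variance.

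## 1. Introduction

Many measured quantities are confined to a known interval. The fraction of a loan recovered after default is one example, and a lender is particularly interested in the chance that this fraction is close to zero. A smooth estimate of such probabilities should be accurate near the ends of the interval, and it should itself be a distribution function.

Let $X_1,\dots,X_n$ be independent observations in $[a,b]$ with common density $f$ and distribution function $F$. Throughout, $k$ is a symmetric probability density vanishing outside $[-1,1]$, and the bandwidth satisfies $0<h\le (b-a)/2$. The ordinary kernel distribution estimator is

$$
\hat F_n(x)=\frac1n\sum_{i=1}^n K\Big(\frac{x-X_i}{h}\Big),\qquad K(t)=\int_{-\infty}^t k(y)\,dy. \tag{1}
$$

As an average of distribution functions, $\hat F_n$ is non-decreasing and takes values in $[0,1]$. At interior points where $F$ is smooth, its bias is $O(h^2)$ (Azzalini 1981).

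## 2. The boundary problem and its correction

At an endpoint where the density has a positive limit, the bias of (1) is of order $h$. Tenreiro (2013) removed this term with boundary kernels. Tenreiro (2015) enlarged the class of admissible kernels; see also Tenreiro (2018). His kernel $K_3^L$ gives the estimator considered below. For $F\in C^2[a,b]$, the 2015 note proves uniform bias and variance expansions. It also states, without proof, that the estimator is a distribution function when $k$ is continuous. Zhang, Li, and Zhang (2020, Theorem 1) established the endpoint values, monotonicity, bias and variance of the same estimator.

Both Tenreiro (2015) and Zhang *et al.* (2020) expand $F$ about the moving point $x$, expand the resulting coefficients again about the endpoint, and collect the terms that cancel. For monotonicity, Zhang *et al.* split a difference of two kernel integrals and differentiate the normalizing factor. Our aim is to prove their theorem without these calculations.

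We retain two ideas from this work and prove both below. The monotonicity of the normalizing factor appears in the Appendix of Zhang *et al.* (2020), and the moment formula (A1) appears in Section 4 of Tenreiro (2015). Viewing a boundary correction as a deterministic multiple of the uncorrected estimator is familiar from renormalization in density estimation; see Jones (1993).

### 2.1. A product formula for the estimator

Define

$$
w(c)=c\Big/\int_{-1}^c(c-s)k(s)\,ds,\qquad c\ge0. \tag{2}
$$

The denominator is positive because $k$ has mass $1/2$ on $[-1,0)$. For $0\le c\le1$, the left boundary kernel of Zhang *et al.* (2020) vanishes outside $[-1,1]$ and is given by

$$
k_c(y)=\begin{cases}
w(c)\,k(y), & -1\le y\le c,\\[4pt]
\dfrac1{c-1}\displaystyle\int_{-1}^c sk(s)\,ds\Big/\int_{-1}^c(c-s)k(s)\,ds, & c<y\le1.
\end{cases} \tag{3}
$$

The definition of $w$ gives the first identity below, and adding the masses of the two pieces gives the second:

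$$
\int_{-1}^c(c-y)k_c(y)\,dy=c,\qquad \int_{-1}^1k_c(y)\,dy=1. \tag{4}
$$

The right boundary kernel is $k_c^*(y)=k_c(-y)$. (Section 3 discusses a misprint in its published definition.) Put $K_c(t)=\int_{-\infty}^t k_c(y)\,dy$ and $K_c^*(t)=\int_{-\infty}^t k_c^*(y)\,dy$. Since $k_c$ has total mass one,

$$
1-K_c^*(t)=K_c(-t). \tag{5}
$$

The boundary distribution kernel estimator is

$$
\hat F_B(x)=\begin{cases}
\dfrac1n\displaystyle\sum_{i=1}^nK_c\Big(\frac{x-X_i}h\Big), & x=a+ch,\ 0\le c\le1,\\[8pt]
\hat F_n(x), & a+h\le x\le b-h,\\[4pt]
\dfrac1n\displaystyle\sum_{i=1}^nK_c^*\Big(\frac{x-X_i}h\Big), & x=b-ch,\ 0\le c\le1.
\end{cases} \tag{6}
$$

The cases agree where they meet, because $k_1=k_1^*=k$.

**Proposition.** *The function $w$ is non-decreasing, with $w(0)=0$ and $w(c)=1$ for $c\ge1$. Put $u(x)=w((x-a)/h)$ and $v(x)=w((b-x)/h)$. Then*

$$
1-\hat F_B(x)=v(x)\big[1-u(x)\hat F_n(x)\big],\qquad a\le x\le b. \tag{7}
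$$

*Proof.* By (2), $w(0)=0$. Since $\max(c-s,0)=\max(c,s)-s$ and $k$ has mean zero,

$$
\frac1{w(c)}=\int_{-1}^1\max\Big(1,\frac sc\Big)k(s)\,ds,\qquad c>0.
$$

The maximum is non-increasing in $c$ and equals $1$ when $c\ge1$. This proves the claims about $w$.

By (3), $K_c(t)=w(c)K(t)$ for $t\le c$. We check (7) in the three cases of (6).

- If $x=a+ch$, then $v(x)=1$ and every $(x-X_i)/h\le c$. Hence $\hat F_B(x)=u(x)\hat F_n(x)$.
- If $a+h\le x\le b-h$, then $u(x)=v(x)=1$ and $\hat F_B(x)=\hat F_n(x)$.
- If $x=b-ch$, then $u(x)=1$ and every $(X_i-x)/h\le c$. Hence (5) and $K(-t)=1-K(t)$ give $1-\hat F_B(x)=v(x)[1-\hat F_n(x)]$. $\square$

**Example.** For the uniform kernel, $w(c)=4c/(1+c)^2$ on $[0,1]$. The correction multiplies $\hat F_n$ by this factor near $a$, and multiplies $1-\hat F_n$ by it near $b$.

In the theorem, $f^{(1)}(a+)$ and $f^{(1)}(b-)$ denote one-sided derivatives. Their existence means that, as $t\downarrow0$,

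$$
f(a+t)=f(a+)+tf^{(1)}(a+)+o(t),\qquad f(b-t)=f(b-)-tf^{(1)}(b-)+o(t), \tag{8}
$$

respectively.

**Theorem 1.** *Let $k$ be a symmetric probability density vanishing outside $[-1,1]$, and let $0<h\le(b-a)/2$.*

i). *For every sample in $[a,b]$, $\hat F_B(a)=0$ and $\hat F_B(b)=1$.*

ii). *For every sample in $[a,b]$, $\hat F_B$ is non-decreasing on $[a,b]$.*

iii). *If $f^{(1)}(a+)$ exists, then for $x=a+ch$, $0\le c\le1$,*

$$
\operatorname{Bias}(\hat F_B(x))=\frac{h^2}2f^{(1)}(a+)\left[\int_{-1}^c(c-y)^2k_c(y)\,dy-c^2\right]+o(h^2), \tag{9}
$$

$$
\operatorname{Var}(\hat F_B(x))=\frac{2h}nf(a+)\int_{-1}^c(c-y)k_c(y)K_c(y)\,dy+O\Big(\frac{h^2}n\Big). \tag{10}
$$

iv). *If $f^{(1)}(b-)$ exists, then for $x=b-ch$, $0\le c\le1$,*

$$
\operatorname{Bias}(\hat F_B(x))=\frac{h^2}2f^{(1)}(b-)\left[\int_{-c}^1(c+y)^2k_c^*(y)\,dy-c^2\right]+o(h^2), \tag{11}
$$

$$
\operatorname{Var}(\hat F_B(x))=\frac{2h}nf(b-)\int_{-c}^1(c+y)k_c^*(y)[1-K_c^*(y)]\,dy+O\Big(\frac{h^2}n\Big). \tag{12}
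$$

*The remainders refer to $h\to0$ and are uniform in $c\in[0,1]$ and $n\ge1$.*

The Appendix contains the proof. The statement includes Theorem 1 of Zhang *et al.* (2020): their assumption that $F''$ exists on $[a,b]$ implies (8), and the remainder $O(h^2/n)$ implies their $o(h/n)$. Their further assumption of local continuity of $F''$ is not needed.

## 3. Conclusion and discussion

Two observations account for the shorter proof. First, the data never reach the outer piece of the kernel (3). The correction is therefore multiplication by a weight, and (7) settles monotonicity on the whole support at once. Second, the first identity in (4) says that the estimator is exactly unbiased in the left boundary region when $F$ is linear on $[a,a+2h]$. Expanding at $a$ removes the linear term immediately, and the stated bias and variance integrals appear without rearrangement.

**Signed kernels.** Zhang *et al.* (2020) use $k\ge0$ without listing it among their moment conditions. It cannot be dropped from part ii). Indeed, for $n=1$ and $X_1\in[a+2h,b-2h]$, we have $\hat F_B(X_1+ht)=K(t)$ for $|t|\le1$.

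The other parts do not depend on the sign of $k$. Provided the denominator in (2) does not vanish, (7) and the values of $w$ at $0$ and on $[1,\infty)$ are unchanged, and so is part i). The proof of part iii) uses only the first identity in (4) and a bound $\int_{-1}^c|k_c|\le M$, which gives $\int_{-1}^c|2k_cK_c|\le2M^2$. Thus (9) and (10) hold at each fixed $c$ for any integrable kernel satisfying that identity, and uniformly in $c$ if $M$ does not depend on $c$. This covers the whole class of kernels in Theorem 1 of Tenreiro (2015). Part iv) follows whenever the right kernel is given by reflection as in (5).

**Misprints in the original definition.** Equation (21) of Zhang *et al.* (2020) has the factor $1/(c+1)$ where reflection gives $1/(1-c)$. Their worked example, equation (25), agrees with reflection. With the printed factor, the uniform kernel at $c=1/2$ would give a right boundary kernel of mass $7/9$, and the bias at $b-h/2$ would not tend to zero. We have also omitted a stray symbol $p$ from their equation (26).

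## Appendix

**Proof of Theorem 1.**

*Parts i) and ii).* By the Proposition, $u(a)=v(b)=0$ and $v(a)=1$, so (7) gives i). The functions $u$ and $\hat F_n$ are non-decreasing with values in $[0,1]$. Hence both factors in (7), namely $v$ and $1-u\hat F_n$, are non-negative and non-increasing. So is their product, which gives ii).

*Part iii).* Put $T=(x-X_1)/h$ and $Z=K_c(T)$, so that $\hat F_B(x)$ is the mean of $n$ independent copies of $Z$. For $m=1,2$, the absolutely continuous function $K_c^m$ has derivative $g_m=mk_cK_c^{m-1}$ almost everywhere. Since $T\le c$,

$$
Z^m=\int_{-1}^c I(y\le T)\,g_m(y)\,dy,
$$

where $I$ denotes an indicator. The event $y\le T$ is the event $X_1\le a+h(c-y)$. Fubini's theorem therefore gives

$$
EZ^m=\int_{-1}^cF\big(a+h(c-y)\big)\,g_m(y)\,dy. \tag{A1}
$$

Integrating the first relation in (8) and using $F(a)=0$, we obtain

$$
F(a+hz)=hzf(a+)+\frac{h^2z^2}2f^{(1)}(a+)+o(h^2),\qquad\text{uniformly for }0\le z\le2. \tag{A2}
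$$

Insert (A2), with $z=c-y$, into (A1). The remainder stays uniform in $c$, because $g_m\ge0$ on $[-1,c]$ and $\int_{-1}^cg_m=[w(c)K(c)]^m\le1$. Using (4) for $m=1$, we get

$$
EZ=chf(a+)+\frac{h^2}2f^{(1)}(a+)\int_{-1}^c(c-y)^2k_c(y)\,dy+o(h^2),
$$

$$
EZ^2=2hf(a+)\int_{-1}^c(c-y)k_c(y)K_c(y)\,dy+O(h^2).
$$

Subtracting $F(x)$, which is (A2) at $z=c$, from the first line gives (9). The second line gives (10), since $n\operatorname{Var}(\hat F_B(x))=EZ^2-(EZ)^2$ and $(EZ)^2=O(h^2)$.

*Part iv).* Apply iii) to the sample $-X_1,\dots,-X_n$ on $[-b,-a]$, at the point $-x=-b+ch$. Its distribution function there equals $1-F(x)$, and by (5) its estimator equals $1-\hat F_B(x)$. Reflection therefore changes the sign of the bias and preserves the variance. At $-b$, the reflected density has limit $f(b-)$ and right derivative $-f^{(1)}(b-)$. Replacing $y$ by $-y$ in the integrals in (9) and (10), and using (5), gives (11) and (12). $\square$
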